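# Optimal $\mathcal H$-Consistency Bounds for Top-$k$ Classification with Comp-Sum Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best possible $\mathcal H$-consistency bound relating the top-$k$ loss to the comp-sum losses $(1-s_y^q)/q$, where $s$ is the softmax output. The result covers every $q\in[-1,1]$, every number of classes $n$ and every $2\le k<n$.

For the sum-exponential loss, the bound $k\psi^{-1}(\epsilon)$ of Cortes et al. (2024) improves to $\psi^{-1}(\epsilon/k)$, a gain of $k^{3/2}$ near zero. For generalized cross-entropy, the optimal rate is $\sqrt\epsilon$ when $q\le1/2$ and $\epsilon^{1-q}$ when $q>1/2$, with constants bounded independently of $n$. The mean absolute error is not top-$k$ consistent, and we compute its optimal bound. These last two findings correct the earlier theorem.

For an arbitrary smooth, convex, decreasing function of the softmax output, we show that the second modulus of smoothness of its inverse determines the optimal bound up to constants. This characterizes both top-$k$ consistency and the square-root rate.

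## 1 Introduction

A top-$k$ classifier returns its $k$ highest-scoring labels and errs when the true label is not among them. The scores are usually learned with an ordinary multi-class surrogate loss. It is therefore natural to ask how large the top-$k$ regret can be when the surrogate regret is $\epsilon$. The same question arises in cardinality-aware set prediction, where the number of labels returned varies with the input.

Bayes-consistency for this problem was studied by Lapin et al. (2016) and Yang and Koyejo (2020). Calauzènes et al. (2013) gave regret bounds for related ranking measures. Linear bounds are available for specially designed surrogates (Frongillo and Waggoner, 2021; Cao et al., 2025).

For the standard family of *comp-sum losses* (Mao et al., 2023a), the closest work is Section 4.2 of Cortes et al. (2024); see also Mao et al. (2024a). They state $\mathcal H$-consistency bounds, in the sense of Awasthi et al. (2022), of the form $k\psi^{-1}(\epsilon)$, where $\psi$ is the function in the corresponding top-1 bound. For the logistic loss, the factor $k$ can be removed by a plug-in argument (Lorieul et al., 2021) and Pinsker's inequality. We claim no novelty for that removal.

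We find the optimal bound for the whole family. The table compares the results for $2\le k\le n/2$ and small $\epsilon$. The constant $C_q$ is given in Theorem 4.

| Loss | Cortes et al. (2024) | Optimal bound |
|---|---|---|
| sum-exponential, $q=-1$ | $\sim k\sqrt{2\epsilon}$ | $\sim\sqrt{2\epsilon/k}$ |
| logistic, $q=0$ | $\sim k\sqrt{2\epsilon}$ | $\sim\sqrt{2\epsilon}$ |
| generalized cross-entropy, $0<q\le\frac12$ | $\sim k\sqrt{2(1-q)n^q\epsilon}$ | $\asymp\sqrt{k^{q/(1-q)}\epsilon}$ |
| generalized cross-entropy, $\frac12<q<1$ | as above (does not hold) | $\sim C_q(k-1)^q\epsilon^{1-q}$ |
| mean absolute error, $q=1$ | $kn\epsilon$ (does not hold) | $1-\frac1k+2\epsilon$ |

We then treat general comp-sum losses. For $k=1$, Mao et al. (2023b) characterized their bounds, and Mao et al. (2024b) proved a universal square-root rate in the smooth case. We show that this universality fails for every $k\ge2$, and we identify what replaces it.

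Two results on probability estimation are related. Bao and Takatsu (2025) bound estimation error for proper losses through a modulus of convexity. Beretta et al. (2026) show that the multi-class Pinsker inequality for Tsallis Bregman divergences breaks down above exponent $2$, which parallels our threshold $1/(1-q)=2$. Both concern norms of the estimation error rather than the optimal top-$k$ bound.

Section 2 sets up the problem and Section 3 states the guarantees. All proofs are in the appendices.

## 2 Top-$k$ classification with comp-sum losses

### 2.1 Problem formulation and loss function

**Problem setup.** Let $\mathcal X$ be the input space, let $\mathcal Y=[n]$, and fix $1\le k<n$. A hypothesis $h\colon\mathcal X\times\mathcal Y\to\mathbb R$ ranks the labels as $\mathsf h_1(x),\dots,\mathsf h_n(x)$ by decreasing score, with a fixed rule for ties. Its top-$k$ loss is $\ell_k(h,x,y)=1_{y\notin\{\mathsf h_1(x),\dots,\mathsf h_k(x)\}}$. Throughout,
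$$m=\min\{k,n-k\},\qquad \mu=\min\{k-1,n-k\},\qquad N=k+m.$$

**Regret.** For a loss $\ell$ and a hypothesis set $\mathcal H$, let $\mathcal C_\ell(h,x)=\mathbb E[\ell(h,x,y)\mid x]$ and $\mathcal E_\ell(h)=\mathbb E_x[\mathcal C_\ell(h,x)]$. Their infima over $\mathcal H$ are $\mathcal C^*_\ell(\mathcal H,x)$ and $\mathcal E^*_\ell(\mathcal H)$. The minimizability gap is $\mathcal M_\ell(\mathcal H)=\mathcal E_\ell^*(\mathcal H)-\mathbb E_x[\mathcal C^*_\ell(\mathcal H,x)]$. We abbreviate
$$\operatorname{Reg}_\ell(h)=\mathcal E_\ell(h)-\mathcal E^*_\ell(\mathcal H)+\mathcal M_\ell(\mathcal H)=\mathbb E_x\big[\mathcal C_\ell(h,x)-\mathcal C_\ell^*(\mathcal H,x)\big].$$
For the set $\mathcal H_{\rm all}$ of all measurable functions, this is the excess error.

Like Cortes et al., we assume that $\mathcal H$ is *symmetric and complete*. We use only the consequence that, for each $x$, the score vector $h(x,\cdot)$ ranges over all of $\mathbb R^n$.

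### 2.2 Comp-sum surrogate losses

Let $s(x)$ be the softmax of $h(x,\cdot)$. A comp-sum loss can be written as $\widetilde\ell(h,x,y)=\phi(s_y(x))$. We assume that $\phi$ is convex and continuously differentiable on $(0,\infty)$, with $\phi'<0$ and $\phi(1)=0$. Its values above $1$ do not affect the loss. We put $\phi(0)=\phi(0^+)\in(0,\infty]$ and $0\cdot\infty=0$.

Our main examples are the *power losses*
$$\phi_q(\sigma)=\frac{1-\sigma^q}{q}\quad(q\ne0),\qquad\phi_0(\sigma)=-\log\sigma .$$
They include the sum-exponential loss ($q=-1$), the logistic loss ($q=0$), generalized cross-entropy ($0<q<1$; Zhang and Sabuncu, 2018) and the mean absolute error ($q=1$). For $q<1$ we write $a=1/(1-q)$.

## 3 Theoretical guarantees

### 3.1 Preliminaries

We seek the smallest non-decreasing function $\Gamma$ such that
$$\operatorname{Reg}_{\ell_k}(h)\le\Gamma\big(\operatorname{Reg}_{\widetilde\ell}(h)\big)\tag{1}$$
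for all symmetric and complete $\mathcal H$, all $h\in\mathcal H$ and all distributions.

Let $\Delta$ be the probability simplex in $\mathbb R^n$, and write $p(S)=\sum_{y\in S}p_y$. A set $T$ of $k$ labels is a *top set* of $s\in\Delta$ if $s_y\ge s_{y'}$ whenever $y\in T$ and $y'\notin T$. The two conditional regrets are
$$D(p,T)=\max_{|S|=k}p(S)-p(T),\qquad R(p,s)=\sum_yp_y\phi(s_y)-\min_{s'\in\Delta}\sum_yp_y\phi(s'_y).$$
A *triple* $(p,s,T)$ consists of $p,s\in\Delta$ with $R(p,s)<\infty$ and a top set $T$ of $s$. For $\alpha>0$ and $\epsilon\ge0$, define
$$\beta^*(\alpha)=\sup_{(p,s,T)}\big[\alpha D(p,T)-R(p,s)\big],\qquad \Gamma(\epsilon)=\inf_{\alpha>0}\frac{\epsilon+\beta^*(\alpha)}{\alpha}.\tag{2}$$
The ratio $\beta^*(\alpha)/\alpha$ is non-decreasing and lies in $[0,1]$. The function $\Gamma$ is concave, continuous, non-decreasing and at most $1$.

The first lemma is the usual convexification argument (Bartlett et al., 2006; Steinwart, 2007).

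**Lemma 1.** *The function $\Gamma$ in (2) satisfies (1). Suppose that a non-decreasing function $\widetilde\Gamma$ satisfies (1) for $\mathcal H_{\rm all}$ on an input space with three points. Then $\widetilde\Gamma\ge\Gamma$ on $(0,\infty)$. Moreover, $D\le\Gamma(R)$ for every triple, and any concave non-decreasing function with this property dominates $\Gamma$ on $(0,\infty)$.*

We therefore call $\Gamma$ the *optimal bound*. To compute it, we eliminate $p$. Define
$$g(z)=\inf\{\sigma\ge0:\phi(\sigma)\le z\},\qquad f_c(\sigma)=g(\phi(\sigma)-c),$$
with $\inf\emptyset=\infty$. Thus $f_c(\sigma)$ is the softmax mass a label needs in order to have loss $\phi(\sigma)-c$. For the power losses,
$$f_c(\sigma)=(\sigma^q+qc)_+^{1/q}\quad(q\neq0),\qquad f_c(\sigma)=\sigma e^c\quad(q=0).$$
When $q<0$, we read $0^{1/q}=\infty$ and $f_c(0)=0$. Given $\alpha$ and $\beta$, write
$$f_+=f_{\alpha-\beta},\qquad f_\circ=f_{-\beta},\qquad f_-=f_{-\alpha-\beta}.$$

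A *configuration* $(s,T,A,B)$ consists of $s\in\Delta$, a top set $T$ of $s$, and sets $A\subseteq\mathcal Y\setminus T$ and $B\subseteq T$ of a common size $j$. Necessarily $j\le m$. Its *value* is
$$F=\sum_{y\in A}f_+(s_y)+\sum_{y\in B}f_-(s_y)+\sum_{y\notin A\cup B}f_\circ(s_y).$$

**Lemma 2.** *Let $s\in\Delta$ and $c\in\mathbb R^n$. Then $\langle p,c\rangle\le R(p,s)$ for all $p\in\Delta$ if and only if $\sum_yf_{c_y}(s_y)\le1$. Consequently, $\beta\ge\beta^*(\alpha)$ if and only if every configuration has value at most $1$.*

Both lemmas are proved in Appendix A. Lemma 2 applies the known duality between a Bayes risk and its superprediction set (see Williamson et al., 2016).

### 3.2 Theoretical guarantees for power losses

For $q\le0$ and $t\in[0,1]$, let $\psi_q$ be the top-1 function of Mao et al. (2023a):
$$\psi_q(t)=\frac1{q2^q}\left[\Big(\frac{(1+t)^a+(1-t)^a}2\Big)^{1/a}-1\right]\quad(q<0),$$
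$$\psi_0(t)=\tfrac{1+t}2\log(1+t)+\tfrac{1-t}2\log(1-t).$$
In particular, $\psi_{-1}(t)=1-\sqrt{1-t^2}$. We set $\psi_q^{-1}(u)=1$ for $u>\psi_q(1)$.

**Theorem 3 (Optimal bounds).** *Let $\phi=\phi_q$. The optimal bound in (1) is determined as follows.*

***(I)** Let $-1\le q\le0$ and $1\le k<n$. Then*
$$\Gamma(\epsilon)\le\psi_q^{-1}(k^q\epsilon),\qquad\text{with equality for all }\epsilon\text{ if }n\ge2k.$$
*For every $n$, $\beta^*(\alpha)$ is the unique solution $\beta$ of*
$$m f_+(1/N)+mf_-(1/N)+(k-m)f_\circ(1/N)=1,\tag{3}$$
*and $\Gamma(\epsilon)\sim2\sqrt{(1-q)mN^{q-1}\epsilon}$ as $\epsilon\to0$.*

***(II)** Let $0<q<1$ and $2\le k<n$. Then $\beta^*(\alpha)$ is the least $\beta\ge0$ such that*
$$\mu\big[f_+(\sigma)+f_-(\sigma)\big]+(k-1-\mu)f_\circ(\sigma)+f_\circ\big(1-(k+\mu-1)\sigma\big)\le1\tag{4}$$
*for all $0\le\sigma\le\frac1{k+\mu}$, and*
$$k\big[f_+(\sigma)+f_-(\sigma)\big]+\big(\lfloor1/\sigma\rfloor-2k\big)f_\circ(\sigma)+f_\circ\big(1-\lfloor1/\sigma\rfloor\sigma\big)\le1\tag{5}$$
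*for all $\frac1n\le\sigma\le\frac1{2k}$. Condition (5) is vacuous if $n<2k$.*

***(III)** Let $q=1$ and $2\le k<n$. Then*
$$\Gamma(\epsilon)=\min\Big\{1,\ \frac{\mu}{\mu+1}+\frac{mN}{k(\mu+1)}\,\epsilon\Big\}.$$

Appendix B contains the proof, which identifies the worst softmax vectors. For $q\le0$, they are uniform on $N$ labels. For $q>0$ there is a second possibility, expressed by (4): one correctly included label takes a large mass, and the mistakes occur among labels of small mass. This cannot happen when $k=1$.

For the sum-exponential loss, Part I gives
$$\operatorname{Reg}_{\ell_k}(h)\le\sqrt{2\operatorname{Reg}_{\widetilde\ell}(h)/k},$$
so the guarantee improves as $k$ grows.

Part II is exact, but it involves a maximization over the scalar $\sigma$. The next result gives explicit rates.

**Theorem 4 (Generalized cross-entropy).** *Let $0<q<1$ and $2\le k<n$, and put $C_q=\big(\frac{a-1}{1-2^{1-a}}\big)^{1-q}$. For all $\epsilon\ge0$,*
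$$\Gamma(\epsilon)\le\begin{cases}\sqrt{2(1-q)(2m)^{a-1}\epsilon},&q\le1/2,\\ C_q\,m^q\epsilon^{1-q},&q\ge1/2.\end{cases}$$
*For all $\epsilon\ge0$, and up to factors that depend only on $q$,*
$$\Gamma(\epsilon)\asymp\min\Big\{1,\ m^q\epsilon^{1-q}+1_{q<1/2}\sqrt{mk^{a-2}\epsilon}\Big\}.\tag{6}$$
*If $q>1/2$, then $\Gamma(\epsilon)\sim C_q\,\mu^q\epsilon^{1-q}$ as $\epsilon\to0$.*

The proof is in Appendix C. For the common choice $q=0.7$, the optimal rate is $\epsilon^{0.3}$.

**Comparison with the earlier statement.** The disagreement with Cortes et al. (2024) for $q>1/2$ can be checked directly. Take a single input, $n=3$, $k=2$, and $p=(1-t,t,0)$ with $0<t\le1/2$. The scores $(M,0,1)$ with $M>1$ have top-2 regret $t$. As $M\to\infty$, their mean absolute error regret tends to $0$. Their generalized cross-entropy regret tends to
$$\frac1q\Big[\big((1-t)^a+t^a\big)^{1/a}-(1-t)\Big]=O(t^a),$$
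which is $o(t^2)$ when $q>1/2$. The earlier proofs for these two losses bound the softmax value of an $i$-th ranked label below by $1/n$. That inequality is guaranteed only for the highest-scoring label.

### 3.3 Theoretical guarantees for general comp-sum losses

Now let $\phi$ be any function as in Section 2.2. Put $\alpha_0=\phi(\frac1{k+1})$. For $0<\alpha\le\alpha_0$, define the second modulus of smoothness of the inverse $g$ by
$$\omega(\alpha)=\sup_{z\ge\alpha_0}\big[g(z-\alpha)-2g(z)+g(z+\alpha)\big].$$

**Theorem 5.** *Let $2\le k<n$. For all $\epsilon\ge0$, and up to factors that depend only on $\phi$, $k$ and $n$,*
$$\Gamma(\epsilon)\asymp\min\Big\{1,\ \inf_{0<\alpha\le\alpha_0}\frac{\epsilon+\omega(\alpha)}\alpha\Big\}.$$
*Furthermore:*

1. *The loss is Bayes-consistent for $\ell_k$ if and only if $\phi'(0^+)=-\infty$.*
2. *Suppose that $\phi$ is twice continuously differentiable. Then $\Gamma(\epsilon)=O(\sqrt\epsilon)$ if and only if $\phi'(0^+)=-\infty$ and $\phi''/|\phi'|^3$ is bounded near $0$.*

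Here Bayes-consistency means that, for every distribution, vanishing surrogate excess error forces vanishing top-$k$ excess error. The proof is in Appendix D.

In particular, no Lipschitz $\phi$ in this class is top-$k$ consistent. For the power losses, $\phi''/|\phi'|^3=(1-q)\sigma^{1-2q}$, which explains the threshold $q=1/2$.

### 3.4 Theoretical guarantees for cardinality-aware prediction

In the framework of Cortes et al. (2024), a selector $r$ chooses a size $\mathsf r(x)\in\mathcal K\subseteq[n]$ for a fixed classifier $h$. It incurs the loss
$$\ell(r,x,y)=\ell_{\mathsf r(x)}(h,x,y)+\lambda\,\mathsf{cost}(\mathsf r(x)).$$
Their cost-sensitive bounds compare $r$ with the best selector for that $h$. Theorem 3 permits a comparison with all set predictors.

Let $\mathcal R_{\rm all}$ be the set of all measurable selectors. Let $\mathcal E^*_{\rm set}$ be the least expected value of $1_{y\notin S(x)}+\lambda\,\mathsf{cost}(|S(x)|)$ over all set predictors $S$ with sizes in $\mathcal K$. Let $\kappa(x)$ be the size chosen by an optimal one.

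**Corollary 6.** *Let $\widetilde\ell$ be the sum-exponential loss. For every $h\in\mathcal H$ and every selector $r$,*
$$\mathcal E_\ell(r)-\mathcal E^*_{\rm set}\le\mathcal E_\ell(r)-\mathcal E_\ell^*(\mathcal R_{\rm all})+\sqrt{2\,\mathbb E_x[1/\kappa(x)]\,\operatorname{Reg}_{\widetilde\ell}(h)} .$$

The proof is in Appendix E. The last term is at most $\sqrt{2\operatorname{Reg}_{\widetilde\ell}(h)}$, whatever $\mathcal K$, $\lambda$ and the cost function are.

## 4 Conclusion

We computed the optimal top-$k$ bound for every power loss between the sum-exponential loss and the mean absolute error. We also found its order for general smooth convex $\phi$. The growth rate is governed by how the loss behaves at small softmax values. Optimality here refers to bounds valid for all distributions and all symmetric and complete hypothesis sets. A particular distribution or hypothesis set may allow a better bound.

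## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** At each $x$, the hypothesis set realizes every ranking and every positive softmax vector. Since $\phi\colon[0,1]\to[0,\infty]$ is continuous, the conditional regrets of $h$ are $D$ and $R$. Take expectations in $\alpha D\le R+\beta^*(\alpha)$ and minimize over $\alpha$. This gives (1). The same inequality gives $D\le\Gamma(R)$ for every triple.

For optimality, let $K$ be the set of pairs $(R,D)$ that arise from triples in which $s$ is positive and has a unique top set. Every triple is approximated by such triples, with the same $D$ and with $R$ converging: mix $s$ with a positive vector whose unique top set is $T$. By Carathéodory's theorem, every point of $\operatorname{conv}K$ is the pair of regrets of some hypothesis under a distribution on three inputs. Hence
$$\Gamma^*(\epsilon):=\sup\{D:(R,D)\in\operatorname{conv}K,\ R\le\epsilon\}\le\widetilde\Gamma(\epsilon).$$

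The function $\Gamma^*$ is finite, concave and non-decreasing on $(0,\infty)$. Fix $\epsilon>0$ and a supergradient $\xi\ge0$ at $\epsilon$. Then $D\le\Gamma^*(\epsilon)+\xi(R-\epsilon)$ on $K$, and therefore for all triples. If $1/\alpha>\xi$, it follows that $\beta^*(\alpha)/\alpha\le\Gamma^*(\epsilon)-\xi\epsilon$. Letting $1/\alpha\downarrow\xi$ gives $\Gamma(\epsilon)\le\Gamma^*(\epsilon)$.

Finally, a concave non-decreasing function that bounds $D$ in terms of $R$ satisfies (1) by Jensen's inequality. It therefore dominates $\Gamma$. ∎

**Proof of Lemma 2.** Suppose that $\sum_yf_{c_y}(s_y)\le1$. Choose $s'\in\Delta$ with $s'_y\ge f_{c_y}(s_y)$ for all $y$. Then $\phi(s'_y)\le\phi(s_y)-c_y$, so $R(p,s)\ge\langle p,c\rangle$ for all $p$.

Suppose instead that the sum exceeds $1$. Let $I=\{y:\phi(s_y)<\infty\}$ and
$$Z=\{z\in\mathbb R^I:\text{some }s'\in\Delta\text{ has }\phi(s'_y)\le z_y\text{ for all }y\in I\}.$$
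This set is non-empty, closed, convex and upward closed. It does not contain $z^0=(\phi(s_y)-c_y)_{y\in I}$. Strict separation gives $p\ne0$ with $\langle p,z^0\rangle<\inf_{z\in Z}\langle p,z\rangle$, and upward closure forces $p\ge0$. Normalize $p$ and extend it by zero. The infimum is at most $\min_{s'}\sum_yp_y\phi(s'_y)$, so $R(p,s)<\langle p,c\rangle$.

The last claim follows because $D(p,T)$ is the maximum of $p(A)-p(B)$ over the sets $A,B$ allowed in a configuration. ∎

## Appendix B. Proof of Theorem 3

For the power losses, $f_c(M\sigma)=Mf_{cM^{-q}}(\sigma)$. Also, $c\mapsto f_c(\sigma)$ is convex and equals $\sigma$ at $c=0$. Hence
$$f_c(M\sigma)-M\sigma\le M^{1-q}\big(f_c(\sigma)-\sigma\big)\qquad\text{whenever }M>0\text{ and }M^q\ge1.\tag{7}$$
For $q<1$ with $q\ne0$, Hölder's inequality (reversed if $q<0$) gives
$$R(p,s)=\frac1q\Big(\|p\|_a-\sum_yp_ys_y^q\Big),\qquad\|p\|_a=\Big(\sum_yp_y^a\Big)^{1/a}.\tag{8}$$
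This vanishes at $s_y\propto p_y^a$. For $q=0$, $R$ is the relative entropy.

### Case I: $-1\le q\le0$

Write $\nu=-q\in[0,1]$. Wherever $f_c$ is finite,
$$f_c'(\sigma)=(f_c(\sigma)/\sigma)^{1+\nu}.$$
For $c>0$, the ratio $f_c(\sigma)/\sigma$ is non-decreasing. For $c<0$, the difference $f_c(\sigma)-\sigma$ is non-positive and non-increasing.

For real $J\in(0,m]$, put $\sigma_J=1/(k+J)$ and
$$\Lambda(J)=Jf_+(\sigma_J)+Jf_-(\sigma_J)+(k-J)f_\circ(\sigma_J).$$
As a function of $\beta$, $\Lambda(m)$ is continuous with values in $(0,\infty]$, and strictly decreasing where finite. It is at least $1$ at $\beta=0$ by convexity, and less than $1$ at $\beta=\alpha$. So (3) has a unique root $\beta_0\in[0,\alpha)$.

The number $\Lambda(m)$ is the value of a configuration that is uniform on $N$ labels. Lemma 2 therefore gives $\beta^*(\alpha)\ge\beta_0$. For the converse, fix $\beta\in(\beta_0,\alpha)$, so that $\Lambda(m)<1$. We show that every configuration has value at most $1$.

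*Step 1: $\Lambda(J)<1$ for all $J\in(0,m]$.* Consider a point where $\Lambda(J)$ is finite. Put
$$x_\pm=\frac{f_\pm(\sigma_J)}{\sigma_J},\quad x_\circ=\frac{f_\circ(\sigma_J)}{\sigma_J},\quad \bar x=\frac{x_++x_-}2,\quad\rho=\frac{2J}{k+J}\in(0,1].$$
Also put $W=2\bar x-x_\circ$ and $P=(x_+^{1+\nu}+x_-^{1+\nu})/2$. Then
$$\Lambda(J)=\rho\bar x+(1-\rho)x_\circ,\qquad(k+J)\Lambda'(J)=W-\rho P-(1-\rho)x_\circ^{1+\nu}.$$

Write $x_\pm=\bar x(1\pm d)$ with $d=\tanh v$, $v\ge0$. Bernoulli's inequality $(1\pm d)^\nu\le1\pm\nu d$ gives
$$P\le\bar x^{1+\nu}(1+\nu d^2).$$
The number $x_\circ$ is the power mean of order $-\nu$ of $x_+$ and $x_-$. Integrating $\tanh(\nu v)\ge\nu\tanh v$ gives $\log\cosh(\nu v)\ge\nu^2\log\cosh v$. Therefore
$$\frac{x_\circ}{\bar x}=\frac{(\cosh\nu v)^{-1/\nu}}{\cosh v}\le(1-d^2)^{(1+\nu)/2}\le1-\frac{1+\nu}2d^2\le1-\nu d^2,$$
where the numerator is read as $1$ if $\nu=0$.

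It follows that $W\ge\bar x(1+\nu d^2)$. Thus $P\le W\bar x^\nu$ and $x_\circ\le W$. By concavity of $x\mapsto x^\nu$,
$$\rho P+(1-\rho)x_\circ^{1+\nu}\le W\big(\rho\bar x^\nu+(1-\rho)x_\circ^\nu\big)\le W\Lambda(J)^\nu .$$
Hence $\Lambda'\ge0$ wherever $\Lambda\le1$.

The function $\Lambda$ is continuous into $(0,\infty]$. If it were at least $1$ somewhere, there would be a largest such point $J_1<m$. Then $\Lambda$ would be non-decreasing on $(J_1,m]$, so $\Lambda(J_1)\le\Lambda(m)<1$. This is a contradiction.

*Step 2: arbitrary configurations.* If $s(A)=0$, then $F\le1$ because $f_+(0)=0$. Otherwise let
$$\sigma=\min_{y\in T}s_y>0,\qquad J=s(A)/\sigma\in(0,j],\qquad M=(k+J)\sigma\le1.$$
Use the monotonicity of $f_+(u)/u$ on $A$, and that of $f_c(u)-u$ on $T$. The other labels contribute non-positive terms to $F-1$. We obtain
$$F-1\le J\big(f_+(\sigma)-\sigma\big)+j\big(f_-(\sigma)-\sigma\big)+(k-j)\big(f_\circ(\sigma)-\sigma\big).$$
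Since $f_-\le f_\circ$, replacing $j$ by $J$ can only increase the right side. As $\sigma=M\sigma_J$ and $M^q\ge1$, inequality (7) gives
$$F-1\le M^{1-q}(\Lambda(J)-1)<0.$$
Thus $\beta^*(\alpha)=\beta_0$.

*Step 3: closed forms.* Let $n\ge2k$. Take $B=T$, $|A|=k$, and $s$ uniform on $A\cup B$. By the first part of Lemma 2,
$$\beta_0=\sup_p\big[\alpha(p(A)-p(B))-R(p,s)\big].$$
Finite regret forces $p$ to be supported on $A\cup B$. The objective is concave in $p$, and it is invariant under permutations within $A$ and within $B$. We may therefore take $p_y=(1+t)/(2k)$ on $A$ and $p_y=(1-t)/(2k)$ on $B$, with $t\in[0,1]$.

For this $p$, we have $R=k^{-q}\psi_q(t)$. Hence
$$\beta^*(\alpha)=\max_{0\le t\le1}\big[\alpha t-k^{-q}\psi_q(t)\big].$$
The function $\psi_q$ is continuous, convex, increasing and zero at $0$. Biconjugation gives $\Gamma(\epsilon)=\psi_q^{-1}(k^q\epsilon)$.

Adding labels with $p_y=s_y=0$ preserves $D$ and $R$. So this formula remains an upper bound when $n<2k$.

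Finally,
$$f_c(\sigma)=\sigma+\sigma^{1-q}c+\tfrac{1-q}2\sigma^{1-2q}c^2+O(c^3).$$
Substituting in (3) gives $\beta^*(\alpha)\sim(1-q)mN^{q-1}\alpha^2$ as $\alpha\to0$. Since $\beta^*(\alpha)/\alpha$ is positive and non-decreasing, only small $\alpha$ matter in (2) as $\epsilon\to0$. This yields the asymptotic formula.

### Case II: $0<q<1$

Both left sides are values of configurations. In (4), $s$ has $k+\mu-1$ coordinates equal to $\sigma$, which include $A\cup B$, and one further coordinate in $T\setminus B$ that carries the remaining mass. In (5), $B=T$, and $s$ has $\lfloor1/\sigma\rfloor$ coordinates equal to $\sigma$ and at most one smaller positive coordinate. So both conditions hold at $\beta=\beta^*(\alpha)$.

For the converse, recall that $\beta^*(\alpha)\le\alpha$ and note that the conditions weaken as $\beta$ grows. It therefore suffices to show that they imply $F\le1$ for all configurations when $0<\beta<\alpha$.

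Put $\eta=1/q-1>0$. For $\sigma>0$,
$$f_c'(\sigma)=(1+qc\sigma^{-q})_+^\eta,\qquad f_c''(\sigma)=-\eta q\,f_c'(\sigma)\frac{qc}{\sigma(\sigma^q+qc)}\quad\text{if }\sigma^q+qc>0.\tag{9}$$
Thus $f_+$ is concave, with $f_+'>1$ and $f_+'(0^+)=\infty$. The functions $f_-$ and $f_\circ$ are convex and continuously differentiable, vanish at $0$, and satisfy $0\le f_-'\le f_\circ'<1$.

By compactness, $F$ attains its maximum. Suppose that the maximum exceeds $1$, and choose a maximizer with $j$ as small as possible. Then $j\ge1$, since $f_\circ(u)\le u$. Let $\sigma=\min_{y\in T}s_y$.

*Step 1: we may assume $s_y=\sigma$ on $A$.* By concavity, averaging the coordinates in $A$ preserves maximality. Suppose that their common value is below $\sigma$. Multiply all other coordinates by a factor slightly below $1$, and spread the released mass evenly over $A$. The set $T$ remains a top set, and the derivative bounds show that $F$ strictly increases. This is impossible.

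*Step 2: the case $j<k$.* Here $j\le\mu$. The function $E(u)=f_\circ(\sigma+u)-f_\circ(\sigma)$ is convex and vanishes at $0$, so it is superadditive.

A label $y\in T$ contributes to $F$ at most its contribution at $\sigma$, plus $E(s_y-\sigma)$. A label outside $T\cup A$ contributes at most $E(s_y)$. These arguments of $E$ sum to $1-(k+j)\sigma$. With $w=1-(k+j-1)\sigma\ge\sigma$, we get
$$F\le j\big[f_+(\sigma)+f_-(\sigma)\big]+(k-1-j)f_\circ(\sigma)+f_\circ(w).$$

Write $G=f_+(\sigma)+f_-(\sigma)-2\sigma$ and $L(u)=u-f_\circ(u)\ge0$. Since $F>1$, we have $jG>(k-1-j)L(\sigma)+L(w)$. In particular $G>0$, and so
$$\mu G>(k-1-\mu)L(\sigma)+L(w).\tag{10}$$

Now put $M=w+(k+\mu-1)\sigma\ge1$. Condition (4) applies at $\sigma/M\le1/(k+\mu)$. Applying (7) to each of its terms gives $\mu G\le(k-1-\mu)L(\sigma)+L(w)$. This contradicts (10).

*Step 3: the case $j=k$.* Now $B=T$. Keep $\sigma$ and the coordinates in $A$ fixed. Let the other coordinates range over the polytope defined by
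$$s_y\ge\sigma\ \ (y\in T),\qquad 0\le s_y\le\sigma\ \ (y\notin T\cup A),\qquad\sum_{y\notin A}s_y=1-k\sigma .$$
Every point of this polytope gives a configuration, and $F$ is convex on it. We may therefore take a vertex. At a vertex, at most one coordinate is not at one of its bounds.

If all coordinates in $T$ equal $\sigma$, then $1/n\le\sigma\le1/(2k)$ and $F$ is the left side of (5). This is a contradiction.

Otherwise, one coordinate in $T$ equals some $w>\sigma$. Exactly $M=2k-1+l$ others equal $\sigma$, for some $l\ge0$, and the rest vanish. (If $\sigma=0$, take $l=0$.) The function
$$Q(u)=kf_+(u)+(k-1)f_-(u)+lf_\circ(u)+f_-(1-Mu)$$
then has a local maximum at $u=\sigma$. Since $f_+'(0^+)=\infty$, we have $\sigma>0$. Put
$$\bar\alpha=q\alpha\sigma^{-q},\qquad\bar\beta=q\beta\sigma^{-q},\qquad z=(w/\sigma)^q>1.$$

Suppose first that $z\ge1+\bar\alpha$. The numbers $1+\bar\alpha$ and $z-\bar\alpha$ lie in $[1,z]$ and sum to $1+z$. Convexity of $u\mapsto(u-\bar\beta)_+^{1/q}$ gives
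$$f_+(\sigma)+f_-(w)\le f_\circ(\sigma)+f_\circ(w).$$
We can thus remove one label from $A$ and the label of mass $w$ from $B$ without decreasing $F$. This contradicts the minimality of $j$.

Suppose finally that $z<1+\bar\alpha$. The equation $Q'(\sigma)=0$ implies
$$kf_+'(\sigma)\le Mf_-'(w).\tag{11}$$
Hence $d:=z-\bar\alpha-\bar\beta$ satisfies $0<d<1-\bar\beta$. Consequently,
$$\rho:=\frac{1+\bar\alpha-\bar\beta}d>1+\frac{\bar\alpha}{1-\bar\beta}>z.$$
By (9), inequality (11) reads $M\ge k(\rho z)^\eta$, so $M>z^\eta$. Using (9) and (11) again,
$$\frac{M^2f_-''(w)}{k|f_+''(\sigma)|}=\frac{Mf_-'(w)}{kf_+'(\sigma)}\cdot\frac{\bar\alpha+\bar\beta}{\bar\alpha-\bar\beta}\cdot M\rho\,\frac\sigma w>z^\eta\cdot z\cdot z^{-1/q}=1.$$
So $kf_+(u)+f_-(1-Mu)$ is strictly convex near $\sigma$. The remaining terms of $Q$ are convex. Therefore $Q$ has no local maximum at $\sigma$, which is the final contradiction.

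### Case III: $q=1$

Put $\gamma=k/(mN)$, $\alpha=(\mu+1)\gamma$ and $\beta=\mu\gamma$. Since $f_c(\sigma)=(\sigma+c)_+$,
$$F-1=j\gamma-S,\qquad S=\sum_{y\notin A}\min\{s_y,b_y\},$$
where $b_y=(2\mu+1)\gamma$ on $B$ and $b_y=\mu\gamma$ elsewhere. Note that $j\le m\le2\mu$. We check that $S\ge j\gamma$ in each of three cases.

- Suppose that $s_y\le b_y$ for all $y\notin A$. Since $T$ is a top set, $s(A)\le j/(k+j)$. Thus $S=1-s(A)\ge k/N=m\gamma$.
- Suppose that $s_y>b_y$ for some $y\in B$. Then $S\ge(2\mu+1)\gamma$.
- Suppose that $s_y>b_y$ for some $y\notin A\cup B$. Then $S\ge\mu\gamma$, which suffices if $j<k$. If $j=k$, then $y\notin T=B$. Every label in $B$ then has mass above $\mu\gamma$, so $S\ge2\mu\gamma$.

Lemma 2 now gives $\Gamma(\epsilon)\le(\epsilon+\beta)/\alpha$. Together with $\Gamma\le1$, this is the claimed upper bound.

For the lower bound, use $R=\max_yp_y-\langle p,s\rangle$ and two triples.

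- Let $p$ be uniform on $\mu+1$ labels, and concentrate $s$ on one of them. Let $T$ consist of that label and $k-1$ labels of probability zero. Then $(R,D)=(0,\frac\mu{\mu+1})$.
- Let $p$ be uniform on $m$ labels outside $T$, and let $s$ be uniform on those labels together with $T$. Then $(R,D)=(\frac k{mN},1)$.

Concavity and monotonicity of $\Gamma$ complete the proof. ∎

## Appendix C. Proof of Theorem 4

**Upper bounds.** Fix a triple with $t=D(p,T)>0$. Let $T^*$ be a top set of $p$, and put $A=T^*\setminus T$, $B=T\setminus T^*$ and $j=|A|\le m$. Then $t=p(A)-p(B)$.

We compare $p$ with a vector in which misranked labels have been equalized. This is a familiar device for regret bounds (compare Zhang, 2004; Calauzènes et al., 2013). Suppose that $\bar p\in\Delta$ is obtained from $p$ by moving mass from $\mathcal Y\setminus T$ to $T$. Then
$$\sum_yp_ys_y^q\le\sum_y\bar p_ys_y^q\le\|\bar p\|_a.$$
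The map $u\mapsto u^a$ is increasing and $a$-Lipschitz on $[0,1]$, and $qa=a-1$. So (8) and $R\ge0$ give
$$R\ge\frac{\|p\|_a^a-\|\bar p\|_a^a}{a-1}.\tag{12}$$

**Case I: $q\ge1/2$.** Here $a\ge2$. Match $A$ with $B$, and let $\bar p$ average each matched pair. A pair with probabilities $u\ge v$ contributes
$$u^a+v^a-2\Big(\frac{u+v}2\Big)^a\ge(1-2^{1-a})(u-v)^a$$
to the numerator of (12). Indeed, for fixed $u-v$ the left side is non-decreasing in $v$, by convexity of $x^{a-1}$, and equality holds at $v=0$. Summing and applying Jensen's inequality gives
$$R\ge\frac{1-2^{1-a}}{a-1}\,j^{1-a}t^a,\qquad\text{that is,}\qquad t\le C_q\,j^qR^{1-q}.$$
Lemma 1 yields $\Gamma(\epsilon)\le C_qm^q\epsilon^{1-q}$.

For the asymptotic constant, note that either $j\le\mu$ or $j=k$. If $j=k$, match a most likely label, which has $u\ge1/n$, with a least likely label of $B$. This pair has $u-v\ge t/k$ and midpoint at least $1/(2n)$. By Taylor's formula, it contributes at least
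$$\tfrac{a(a-1)}8(2n)^{2-a}(t/k)^2.$$
Hence there is a constant $C$, depending on $q$, $k$ and $n$, such that
$$\Gamma(\epsilon)\le C_q\mu^q\epsilon^{1-q}+C\sqrt\epsilon.\tag{13}$$

**Case II: $q\le1/2$.** Here $1<a\le2$. By continuity, there is $\theta\in[0,1]$ with
$$\sum_{y\in T}(\theta-p_y)_+=\sum_{y\notin T}(p_y-\theta)_+ .$$
Let $\bar p_y=\max\{p_y,\theta\}$ on $T$ and $\bar p_y=\min\{p_y,\theta\}$ elsewhere. Then $\bar p\in\Delta$, so $\theta\le1/k$. Also $\theta>0$, because $t>0$.

Let $P=\{y:\bar p_y\ne p_y\}$. For $y\in P$, put $d_y=p_y-\theta$ and $v_y=\theta+d_y/3$. Since $\sum_{y\in P}d_y=0$, Taylor's formula and convexity of $x^{a-2}$ turn (12) into
$$R\ge\frac a2\sum_{y\in P}d_y^2\int_0^12(1-u)(\theta+ud_y)^{a-2}\,du\ge\frac a2\sum_{y\in P}d_y^2v_y^{a-2}.$$

Restrict the sum to $P'=P\cap(A\cup B)$, which has at most $2m$ elements. Since $\bar p(A)\le\bar p(B)$, we have $t':=\sum_{y\in P'}|d_y|\ge t$. Since $v_y=(2\bar p_y+p_y)/3$ and $\theta\le1/k$,
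$$\sum_{y\in P'}v_y\le\min\{1,t'+2m/k\}.$$
The Cauchy–Schwarz inequality and concavity of $x^{2-a}$ now give
$$R\ge\frac a2\,\frac{t'^2}{\sum_{y\in P'}v_y^{2-a}}\ge\frac a2(2m)^{1-a}\,t'^2\min\{1,t'+2m/k\}^{a-2}.$$
The right side increases with $t'$, so we may replace $t'$ by $t$.

Bounding the minimum by $1$ gives the explicit square-root bound. Bounding it by $3\max\{t,m/k\}$ gives
$$t\le C\big(m^qR^{1-q}+\sqrt{mk^{a-2}R}\big),$$
where $C$ depends only on $q$. By Lemma 1, all the upper bounds are now proved.

**Lower bounds.** Below, $\gtrsim$ and $\lesssim$ hide factors depending only on $q$. Recall that $m/2\le\mu\le m$. Write $U=m^q\epsilon^{1-q}$ and $V=\sqrt{mk^{a-2}\epsilon}$.

*First example.* Let $t\le1/2$. Give label $1$ probability $1-t$, and give $\mu$ other labels probability $t/\mu$ each. Concentrate $s$ on label $1$. Let $T$ consist of label $1$ and $k-1$ labels of probability zero. Then $D=t$, and (8) gives
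$$R\le\frac{2^{a-1}}{a-1}\mu^{1-a}t^a.$$
Hence $\Gamma(\epsilon)\gtrsim\min\{1,U\}$. This proves (6) for $q\ge1/2$.

*Second example.* Let $0<\theta\le1/(4k)$ and $0\le\delta\le1$. Let $T$ contain one label of probability $w=1-(k+\mu-1)\theta\ge1/2$, then $\mu$ labels of probability $\theta(1-\delta)$, and $k-1-\mu$ labels of probability $\theta$. Outside $T$, give $\mu$ labels probability $\theta(1+\delta)$.

Let $\bar p$ be this vector at $\delta=0$, and take $s_y\propto\bar p_y^a$. Then $T$ is a top set of $s$, and $\sum_yp_ys_y^q=\|\bar p\|_a$. Since $\|\bar p\|_a\ge w$,
$$D\ge t:=2\mu\theta\delta,\qquad R\le\frac{w^{1-a}}{a-1}\,\mu\theta^a\big[(1+\delta)^a+(1-\delta)^a-2\big].$$

For $q<1/2$, take $\theta=1/(4k)$. The bracket is at most $2\delta^2$, so $R\lesssim k^{2-a}t^2/m$ for all $t\le\mu/(2k)$. Hence $\Gamma(\epsilon)\gtrsim\min\{m/k,V\}$. Moreover, $kU/m=(kV/m)^{2/a}$, so $U\ge V$ whenever $V>m/k$. Together with the first example, this proves (6).

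For $q>1/2$, take $\delta=1$ and let $\theta\to0$. Then
$$R\le(1+o(1))\frac{1-2^{1-a}}{a-1}\mu^{1-a}t^a.$$
Thus $\Gamma(\epsilon)\ge(1-o(1))C_q\mu^q\epsilon^{1-q}$, which matches (13). ∎

## Appendix D. Proof of Theorem 5

On $[0,\infty)$, the function $g$ is convex, non-increasing and Lipschitz with constant $1/|\phi'(1)|$. It satisfies $g(0)=1$ and $g(z)\to0$ as $z\to\infty$. It vanishes on $[\phi(0),\infty)$ if $\phi(0)$ is finite.

We first show that, for some constant $c>0$,
$$\frac{|\phi'(1)|}n\,\omega(\alpha)\le\beta^*(\alpha)\le\frac mc\,\omega(\alpha)\qquad(0<\alpha\le\alpha_0).\tag{14}$$

**Upper bound.** Fix a configuration and $0\le\beta\le\alpha_0$, and match $A$ with $B$. For a matched pair $y\in A$, $y'\in B$, put $z=\phi(s_y)+\beta$ and $z'=\phi(s_{y'})+\beta$. Then $z'\le z$. Also $z\ge\alpha_0$, because $s_y\le1/(k+1)$. By convexity,
$$g(z-\alpha)-g(z)+g(z'+\alpha)-g(z')\le g(z-\alpha)-2g(z)+g(z+\alpha)\le\omega(\alpha).$$
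If $z=\infty$, the left side is non-positive, so it is again at most $\omega(\alpha)$. Summing over the pairs gives
$$F\le m\,\omega(\alpha)+\sum_yg(\phi(s_y)+\beta).$$

Each term of the last sum is at most $s_y$. Some coordinate satisfies $s_y\ge1/n$. For that coordinate, convexity gives
$$s_y-g(\phi(s_y)+\beta)\ge\frac1n-g\big(\phi(1/n)+\beta\big)\ge c\beta,\qquad c:=\frac{1/n-g(\phi(1/n)+\alpha_0)}{\alpha_0}>0.$$
Thus $F\le1+m\omega(\alpha)-c\beta$. If $m\omega(\alpha)/c\le\alpha_0$, Lemma 2 gives the upper bound in (14). Otherwise, that bound follows from $\beta^*(\alpha)\le\alpha\le\alpha_0$.

**Lower bound.** Take a finite $z\in[\alpha_0,\phi(0)]$, and put $\sigma=g(z)\le1/(k+1)$. Let
$$s=(1-k\sigma,\underbrace{\sigma,\dots,\sigma}_{k},0,\dots,0),\qquad T=[k],\quad A=\{k+1\},\quad B=\{k\}.$$
Because $k\ge2$, the labels in $A$ and $B$ both have mass $\sigma$. At $\beta=0$, the value of this configuration is therefore
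$$1+g(z-\alpha)-2g(z)+g(z+\alpha).$$
At $\beta=\beta^*(\alpha)$, the value is at most $1$. The two values differ by at most $n\beta^*(\alpha)/|\phi'(1)|$.

For $z>\phi(0)$, the second difference equals $g(z-\alpha)$, which is at most its value at $z=\phi(0)$. This proves (14).

**Order of $\Gamma$.** We have $\omega(\alpha_0)>0$. Otherwise $(g(i\alpha_0))_{i\ge0}$ would be an arithmetic sequence that starts at $1$ and tends to $0$. So for $\alpha\ge\alpha_0$,
$$\beta^*(\alpha)/\alpha\ge\beta^*(\alpha_0)/\alpha_0>0.$$
Combining this with (2), (14) and $\Gamma\le1$ proves the first assertion.

**Consistency.** Suppose that $\phi'(0^+)=-\infty$. Then $g'=1/(\phi'\circ g)$ on $[0,\phi(0))$, and $g'$ tends to zero at the right end of this interval. Hence $g$ has a uniformly continuous derivative on $[0,\infty)$. It follows that $\omega(\alpha)=o(\alpha)$, so $\Gamma(\epsilon)\to0$ as $\epsilon\to0$. This implies Bayes-consistency.

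Suppose instead that $\phi'(0^+)$ is finite, so that $\phi(0)$ is finite as well. Choose $t>0$ with $t|\phi'(0^+)|\le(1-t)|\phi'(1)|$, and let $p=(1-t,t,0,\dots,0)$. For every $s'\in\Delta$, convexity gives
$$(1-t)\phi(s'_1)+t\phi(s'_2)\ge(1-t)|\phi'(1)|(1-s'_1)+t\phi(0)-t|\phi'(0^+)|s'_2\ge t\phi(0).$$
Thus $s=(1,0,\dots,0)$ has $R=0$. Approximate it by softmax vectors that rank label $2$ last. Their surrogate regret tends to zero, while their top-$k$ regret equals $t$.

**Square-root rate.** On $[0,\phi(0))$, we have $g''=(\phi''/|\phi'|^3)\circ g$. Under the two stated conditions, $g'$ is Lipschitz on $[0,\infty)$. Then $\omega(\alpha)=O(\alpha^2)$, and choosing $\alpha=\sqrt\epsilon$ gives $\Gamma(\epsilon)=O(\sqrt\epsilon)$.

Conversely, suppose that $\Gamma(\epsilon)=O(\sqrt\epsilon)$. The loss is then consistent, so $\phi'(0^+)=-\infty$. Since $\Gamma\le1$, there is a constant $C$ with $\Gamma(\epsilon)\le C\sqrt\epsilon$ for all $\epsilon$. Therefore
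$$\beta^*(\alpha)\le\sup_{R\ge0}\big(\alpha C\sqrt R-R\big)=C^2\alpha^2/4.$$
By (14), $\omega(\alpha)=O(\alpha^2)$. Dividing each second difference by $\alpha^2$ and letting $\alpha\to0$ bounds $g''$ uniformly on $[\alpha_0,\phi(0))$. Equivalently, $\phi''/|\phi'|^3$ is bounded on $(0,\frac1{k+1}]$. ∎

## Appendix E. Proof of Corollary 6

An optimal set at $x$ consists of the $\kappa(x)$ most likely labels. Let $D(x)$ be the conditional top-$\kappa(x)$ regret of $h$, and let $R(x)$ be its conditional surrogate regret. The selector that chooses $\kappa(x)$ pays the same cardinality cost as the optimal set predictor. Hence
$$\mathcal E^*_\ell(\mathcal R_{\rm all})-\mathcal E^*_{\rm set}\le\mathbb E_x[D(x)].$$
Since $\psi_{-1}(t)\ge t^2/2$, Lemma 1 and Theorem 3(I) give $D(x)\le\sqrt{2R(x)/\kappa(x)}$. This also holds when $\kappa(x)=n$, because then $D(x)=0$. The Cauchy–Schwarz inequality completes the proof. ∎
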